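# Sharp Logarithmic Limits for Tracking Translating Saddle-Point Problems, with Application to Networked Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a first-order method can track a moving saddle point without strong convexity. The problem is smooth and convex-concave, and it translates along an unknown path with speed at most $\delta$ and excursion at most $D\ge4\delta$. This model includes all solvable unconstrained convex-concave quadratic problems with a fixed Hessian and time-varying linear terms. We first add $O(\log(D/\delta))$ moving averages to a projected optimistic method with a constant step-size. With one gradient per step, its root-mean-square residual is $O(\delta\log(D/\delta))$. On unconstrained quadratic problems, drawing the step-size once at random, independently of the problem, improves this to $O(\delta\sqrt{\log(D/\delta)})$. We then prove matching lower bounds for horizons of at least $D/\delta$, a bounded number of gradients per step, and sufficiently large dimension. The first order is optimal among deterministic linear methods with prescribed coefficients. The second is optimal among **all** first-order algorithms, including adaptive and randomized ones. Finally, we obtain distributed algorithms for translating consensus and resource allocation problems with non-identical set constraints.

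## I. Introduction

Optimal consensus and resource allocation are two basic problems of networked optimization. Huang, Meng, Sun and Ren [1] treated both as constrained convex-concave saddle-point problems. They solved them by the extragradient (EG) method [2] and by optimistic gradient descent ascent (OGDA) [3], using constant step-sizes and no strong convexity. For fixed data these methods are well understood. Their last-iterate residual has order $1/\sqrt k$ [4], [5], and anchoring improves it to $1/k$ [6].

A main reason to use a constant step-size is that the algorithm can keep running while demands and targets move. Under strong convexity, the tracking error is proportional to the speed $\delta$ of the solution, with a factor that grows with the condition number [7], [8]. Exact tracking is possible for quadratic problems when a model of the motion is known [9]. Without these assumptions the guarantees are weaker. The residual bounds of [10], [11], which allow more general time variation but need bounded sets, have order $\sqrt\delta$. Acceleration for time-varying minimization without strong convexity was recently studied in [12].

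The Lagrangians of networked problems have unbounded dual domains, and on unbounded domains tracking can fail altogether. Section V shows that an arbitrarily slow motion of size $D$ can keep the residuals of OGDA and EG at order $D$.

It is therefore natural to ask whether a residual proportional to $\delta$ is possible without strong convexity. For problems that move by translation, we show that a logarithmic loss is both necessary and sufficient. The contributions are as follows.

**c1)** We develop a projected method with root-mean-square residual $O(\delta\log(D/\delta))$ on every translating smooth convex-concave problem. With a random constant step-size, the residual is $O(\delta\sqrt{\log(D/\delta)})$ on unconstrained quadratic problems. Neither bound involves the dimension or a condition number.

**c2)** We prove that no first-order algorithm with a bounded number of gradients per step improves the second order, in large dimension and for horizons of at least $D/\delta$. This determines the minimax residual for the quadratic class. Under the same conditions, no deterministic linear method improves the first order.

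**c3)** We obtain distributed algorithms with these guarantees for translating consensus and resource allocation problems. They use one gradient and one communication round per step.

To our knowledge, both the upper and the lower bounds are new. For arbitrary algorithms on non-quadratic or constrained problems, they leave a gap of $\sqrt{\log(D/\delta)}$.

Section II describes the model. Section III presents the algorithm and the four main theorems. Section IV treats the networked problems, Section V gives an example, and Section VI concludes. The theorems are proved in the Appendix.

## II. Preliminaries and Formulation

*Notation:* $\|\cdot\|$ is the Euclidean, spectral or $\ell_2$ norm, according to its argument. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. For a closed convex set $\Lambda$, $\mathcal P_\Lambda$ is the projection and $\mathcal N_\Lambda$ is the normal cone. The letters $C,c$ denote positive absolute constants.

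### A. Problem Formulation

Consider $N$ agents on a graph with Laplacian $L$, and put $\mathbf L=L\otimes I$. At time $k$, the consensus and resource allocation problems are
$$\min_{x_i\in\Omega_{i,k}}\ \sum_i f_{i,k}(x_i)\quad\text{s.t. }\mathbf Lx=0,\tag{1}$$
$$\min_{y_i\in\Omega_{i,k}}\ \sum_i h_{i,k}(y_i)\quad\text{s.t. }\sum_iW_iy_i=\sum_id_{i,k}.\tag{2}$$
With $W=\operatorname{diag}(W_i)$ and $d_k=\operatorname{col}(d_{i,k})$, we use the Lagrangians of [1]:
$$L_{1,k}=\sum_if_{i,k}(x_i)+v^\top\mathbf Lx+\tfrac12x^\top\mathbf Lx,$$
$$L_{2,k}=\sum_ih_{i,k}(y_i)+\lambda^\top(Wy-d_k-\mathbf Ls)-\tfrac12\lambda^\top\mathbf L\lambda .$$
They are minimized over $x$ or $(y,s)$, and maximized over $v$ or $\lambda$.

**Assumption 1.** The graph is connected and undirected. The local sets are closed and convex, the local costs are convex with Lipschitz gradients, and the Lagrangians have saddle points.

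### B. Unified Problem Framework

Both problems have the form
$$\min_{x\in\mathcal X_k}\max_{y\in\mathcal Y_k}f_k(x,y).\tag{3}$$
Write $z=\operatorname{col}(x,y)$, $\Lambda_k=\mathcal X_k\times\mathcal Y_k$ and $F_k=\operatorname{col}(\nabla_xf_k,-\nabla_yf_k)$.

**Assumption 2 (translation).** There are points $z_k^*$ such that
$$\Lambda_k=\Lambda+z_k^*,\qquad F_k(z)=F(z-z_k^*).$$
Here $\Lambda$ is closed and convex, and $F$ is the $\kappa$-Lipschitz operator of a convex-concave function on $\Lambda$ with a saddle point at the origin.

Thus $F$ is monotone, and $z_k^*$ is a saddle point of (3). The algorithm knows neither $F$ nor the path. We call the problem *unconstrained quadratic* if $\Lambda$ is the whole space and $F(z)=Az$.

**Remark 1.** If $F_k(z)=Az-b_k$ on the whole space and each problem is solvable, Assumption 2 holds for any choice of solutions $z_k^*$. For non-quadratic or constrained problems it is a real restriction: the problem moves but keeps its shape.

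Let $z_0$ be the initial point, and set $z_0^*:=z_0$.

**Assumption 3.** For all $k\ge1$, $\|z_k^*-z_{k-1}^*\|\le\delta$ and $\|z_k^*-z_0\|\le D$, where $D\ge4\delta>0$.

The outputs $z_k\in\Lambda_k$ are evaluated by
$$R_k=\operatorname{dist}\big(0,F_k(z_k)+\mathcal N_{\Lambda_k}(z_k)\big),\qquad \mathcal R_T^2=\frac1T\sum_{k=1}^TR_k^2 .$$
For (1) and (2), $R_k$ is the KKT residual. If $\Lambda$ is bounded, the duality gap at $z_k$ is at most $R_k\operatorname{diam}\Lambda$.

The lower bounds use unconstrained problems with $z_0=0$ and the following two classes of algorithms.

- A *first-order algorithm with budget $m$* makes at most $mT$ evaluations of $F_1,\dots,F_T$ and returns $z_1,\dots,z_T$. It knows $\kappa,\delta,D,T$. It may use any measurable randomized rule, and may even evaluate future operators.
- Such an algorithm is a *deterministic linear method* if each $x$- or $y$-block of a query or output is a linear combination of blocks of earlier answers. The scalar coefficients and the time indices of the queries are prescribed. They may vary from step to step and depend on $\kappa,\delta,D,T$, but not on the problem or its dimension.

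The second class includes OGDA, EG, momentum, anchoring, averaging and scheduled restarts.

## III. Saddle-Point Dynamics Design and Lower Bounds

### A. Primal-dual algorithm with moving averages

Fix an integer $J\ge2$, and initialize $z_{-1}=u_0^1=\dots=u_0^J=z_0$. For $k\ge1$, compute
$$\bar z_k=\Big(1-\frac1J\Big)z_{k-1}+\frac1J\Big(2^{-J}z_0+\sum_{j=1}^J2^{-j}u_{k-1}^j\Big),\tag{4a}$$
$$\tilde z_k=\mathcal P_{\Lambda_k}(2z_{k-1}-z_{k-2}),\tag{4b}$$
$$z_k=\mathcal P_{\Lambda_k}\big(\bar z_k-\alpha F_k(\tilde z_k)\big),\tag{4c}$$
$$u_k^j=(1-2^{-j})u_{k-1}^j+2^{-j}z_k,\qquad j=1,\dots,J.\tag{4d}$$

With $z_{k-1}$ in place of $\bar z_k$, this is the reflected gradient method [13] with a projected prediction. That method coincides with OGDA on fixed unconstrained quadratic problems. The average $u^j$ damps oscillations of period about $2^j$.

**Remark 2.** Auxiliary filter states were used to damp saddle flows in [14]. Filters with geometrically spaced time constants are a classical way to obtain a nearly constant phase margin [15].

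### B. Tracking analysis

We measure the motion by
$$V_T=\sum_{k=1}^T\big(\|z_k^*-z_{k-1}^*\|^2+4^{-J}\|z_k^*-z_0\|^2\big).$$
Under Assumption 3, the choice
$$J=\lceil\log_2(D/\delta)\rceil\tag{5}$$
gives $V_T\le2T\delta^2$. The first theorem also allows gradient errors. It is proved in Appendix A.

**Theorem 1.** *Let Assumption 2 hold and $0<\alpha\le1/(8\kappa)$. Run (4) with $F_k(\tilde z_k)+\varepsilon_k$ in place of $F_k(\tilde z_k)$, where the $\varepsilon_k$ are arbitrary. For every $T\ge1$,*
$$\Big(\sum_{k=1}^TR_k^2\Big)^{1/2}\le105J\Big[\frac{\sqrt{V_T}}\alpha+\Big(\sum_{k=1}^T\|\varepsilon_k\|^2\Big)^{1/2}\Big].\tag{6}$$
*In particular, under Assumption 3 and (5), with exact gradients and $\alpha=1/(8\kappa)$,*
$$\mathcal R_T\le C\kappa\delta\log(D/\delta).$$

A fixed quadratic problem cannot resonate strongly with most step-sizes. This leads to the next result, proved in Appendix B.

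**Theorem 2.** *Let Assumption 2 hold for an unconstrained quadratic problem. Draw $1/\alpha$ once, uniformly from $[8\kappa,16\kappa]$ and independently of the problem and its path. Then (4), with exact gradients, satisfies*
$$\mathbb E\sum_{k=1}^TR_k^2\le CJ\kappa^2V_T\qquad\text{for every }T\ge1.$$
*Under Assumption 3 and (5), $\mathbb E\mathcal R_T^2\le C\kappa^2\delta^2\log(D/\delta)$.*

### C. Lower bounds

The hard problems are bilinear:
$$f_k(x,y)=y^\top W(x-x_k^*),\qquad W=W^\top,\quad\|W\|\le\kappa,\quad z_k^*=\operatorname{col}(x_k^*,0).\tag{7}$$
They are Lagrangians of (2) with one agent, zero cost and demand $Wx_k^*$. The following theorems are proved in Appendices C and D.

**Theorem 3.** *Let $T\ge D/\delta\ge4$. For every first-order algorithm with budget $m\ge1$, there is a problem (7) of dimension $O(m^3T^5)$, satisfying Assumption 3, on which*
$$\mathbb E\mathcal R_T^2\ge\frac c{m^2}\,\kappa^2\delta^2\log(D/\delta).$$

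**Theorem 4.** *Let $T\ge D/\delta\ge4$. For every deterministic linear method with budget $m\ge1$, there is a problem (7), satisfying Assumption 3, on which*
$$\mathcal R_T\ge\frac cm\,\kappa\delta\log(D/\delta).$$

**Remark 3.** For fixed $m$ and $T\ge D/\delta$, the four theorems give the following dimension-free minimax orders of $(\mathbb E\mathcal R_T^2)^{1/2}/(\kappa\delta)$.

| Translating problems | Deterministic linear methods | All first-order algorithms |
|---|---|---|
| Unconstrained quadratic | $\log(D/\delta)$ | $\sqrt{\log(D/\delta)}$ |
| Constrained convex-concave | $\log(D/\delta)$ | between $\sqrt{\log(D/\delta)}$ and $\log(D/\delta)$ |

In the last row projections are allowed, and a method counts as linear if it is linear on unconstrained problems. Theorem 3 permits evaluations of future operators, so access to future data does not improve the order for quadratic problems.

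## IV. Unified Distributed Tracking Algorithms

Steps (4a), (4b) and (4d) act separately on the variables of each agent. Below, a bar denotes the local result of (4a), and a tilde denotes that of (4b). Sums over $j\sim i$ run over the neighbors of agent $i$. The agents share $\alpha$ and $J$, and $\kappa$ is a Lipschitz constant of the operator of the relevant Lagrangian.

### A. Distributed constrained optimal consensus

For $L_{1,k}$, step (4c) becomes
$$\begin{aligned}x_i^k&=\mathcal P_{\Omega_{i,k}}\Big(\bar x_i^k-\alpha\nabla f_{i,k}(\tilde x_i^k)-\alpha\sum_{j\sim i}(\tilde x_i^k-\tilde x_j^k+\tilde v_i^k-\tilde v_j^k)\Big),\\ v_i^k&=\bar v_i^k+\alpha\sum_{j\sim i}(\tilde x_i^k-\tilde x_j^k).\end{aligned}\tag{8}$$

Assumption 2 holds in each of the following cases.

(a) The data are $f_{i,k}(x)=f_i(x-c_k)+b_{i,k}^\top x$ and $\Omega_{i,k}=\Omega_i+c_k$, with $\sum_ib_{i,k}=0$. Since $b_k=\operatorname{col}(b_{i,k})$ lies in the range of $\mathbf L$, the operator and its saddle points are translated by $(\mathbf 1\otimes c_k,-\mathbf L^\dagger b_k)$.

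(b) There are no set constraints, and $f_{i,k}(x)=\frac12x^\top Q_ix+b_{i,k}^\top x$ with $Q_i\succeq0$. Remark 1 applies.

The $v$-component of the residual is $-\mathbf Lx^k$. Theorems 1 and 2 therefore give the following result.

**Corollary 1.** *Let Assumption 1 hold in case (a) or (b), let the corresponding saddle-point path satisfy Assumption 3, and choose $J$ by (5). With $\alpha=1/(8\kappa)$, algorithm (8) satisfies*
$$\frac1T\sum_{k=1}^T\|\mathbf Lx^k\|^2\le\mathcal R_T^2\le C\kappa^2\delta^2\log^2(D/\delta).$$
*In case (b), the step-size of Theorem 2 gives $\mathbb E\mathcal R_T^2\le C\kappa^2\delta^2\log(D/\delta)$.*

### B. Distributed resource allocation

For $L_{2,k}$, step (4c) becomes
$$\begin{aligned}y_i^k&=\mathcal P_{\Omega_{i,k}}\big(\bar y_i^k-\alpha\nabla h_{i,k}(\tilde y_i^k)-\alpha W_i^\top\tilde\lambda_i^k\big),\\ s_i^k&=\bar s_i^k+\alpha\sum_{j\sim i}(\tilde\lambda_i^k-\tilde\lambda_j^k),\\ \lambda_i^k&=\bar\lambda_i^k+\alpha\Big(W_i\tilde y_i^k-d_{i,k}-\sum_{j\sim i}(\tilde s_i^k-\tilde s_j^k+\tilde\lambda_i^k-\tilde\lambda_j^k)\Big).\end{aligned}\tag{9}$$

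Assumption 2 again holds in two cases.

(a) The data are $h_{i,k}(y)=h_i(y-c_{i,k})-p_k^\top W_iy$ and $\Omega_{i,k}=\Omega_i+c_{i,k}$, with $\sum_id_{i,k}=\sum_i(d_i^\circ+W_ic_{i,k})$ for fixed $d_i^\circ$. The translation of $(y,s,\lambda)$ is $\big(c_k,-\mathbf L^\dagger(d_k-d^\circ-Wc_k),\mathbf 1\otimes p_k\big)$.

(b) There are no set constraints, and the costs are quadratic with fixed positive semidefinite Hessians. The linear terms and demands may vary freely, subject to solvability.

Summing the $\lambda$-components of the residual over the agents removes the Laplacian terms, which gives the first inequality below.

**Corollary 2.** *Let Assumption 1 hold in case (a) or (b), let the corresponding saddle-point path satisfy Assumption 3, and choose $J$ by (5). With $\alpha=1/(8\kappa)$, algorithm (9) satisfies*
$$\frac1{NT}\sum_{k=1}^T\Big\|\sum_i(W_iy_i^k-d_{i,k})\Big\|^2\le\mathcal R_T^2\le C\kappa^2\delta^2\log^2(D/\delta).$$
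*In case (b), the step-size of Theorem 2 gives $\mathbb E\mathcal R_T^2\le C\kappa^2\delta^2\log(D/\delta)$.*

**Remark 4.** Only predicted variables are transmitted, so the gradient and communication counts equal those of the OGDA algorithms in [1]. The extra cost is one projection and $J$ local averages per variable. The parameters $\delta$ and $D$ describe the whole saddle point, including the multipliers, and can depend on the graph.

## V. Illustrative Example

*Example 1:* Take $f(x,y)=-wxy$ on $\mathbb R^2$ and identify $z$ with $x+\mathrm iy$, so that $F(z)=\mathrm iwz$. Fix $\alpha$ and $D$. For small $\delta$, set
$$\eta=2\delta/D,\qquad w=\eta/\alpha\le\kappa,\qquad z_k^*=\tfrac D2(e^{-\mathrm i\eta k}-1).$$
Assumption 3 holds with $z_0=0$.

OGDA and EG are stable linear recursions on this problem. In the delay variable $\zeta$, their characteristic polynomials are
$$1-\zeta+\mathrm i\eta(2\zeta-\zeta^2)\qquad\text{and}\qquad1-\zeta(1-\mathrm i\eta-\eta^2).$$
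At the driving frequency $\zeta=e^{\mathrm i\eta}$, both equal $\eta^2/2+O(\eta^3)$. The path enters with coefficient $\mathrm i\eta(1+O(\eta))$. Hence the steady-state error has modulus $(D/\eta)(1+O(\eta))$, and
$$\lim_{T\to\infty}\mathcal R_T=\frac D\alpha\big(1+O(\delta/D)\big).$$
This does not vanish as $\delta\to0$. On the same problems, algorithm (4) has residual $O(\kappa\delta\log(D/\delta))$ by Theorem 1.

## VI. Conclusion

Translating convex-concave problems can be tracked with a residual that is nearly proportional to their speed, without strong convexity and by a distributed method with a constant step-size. In large dimension and with a bounded gradient budget, the optimal loss is $\sqrt{\log(D/\delta)}$ for arbitrary algorithms on unconstrained quadratic problems. It is $\log(D/\delta)$ for deterministic linear methods. The exact order for arbitrary algorithms on non-quadratic or constrained problems remains open.

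## Appendix

We first establish five lemmas. Throughout, $z_0=0$ without loss of generality, and $z_k=0$ for $k\le0$.

By (4a) and (4d), $\bar z_k=\sum_{i\ge1}\beta_iz_{k-i}$, where $\beta_i\ge0$ and $\sum_i\beta_i=1-2^{-J}/J$. The convolution $(\Phi z)_k=z_k-\bar z_k$ has symbol
$$\varphi(\zeta)=\Big(1-\frac1J\Big)(1-\zeta)+\frac1J\Big(2^{-J}+\sum_{j=1}^J\frac{2^{-j}(1-\zeta)}{1-(1-2^{-j})\zeta}\Big).$$

**Lemma 1.** *For $|\zeta|=1$ and $\tau=|1-\zeta|$,*
$$|\varphi|\le2\tau+2^{-J}\le8J\operatorname{Re}\varphi,\qquad\tau^2\le4\operatorname{Re}\varphi.$$

*Proof.* For $0<\lambda<1$, let $\chi=(1-\zeta)/(1-(1-\lambda)\zeta)$. Then
$$\lambda|\chi|\le\tau,\qquad\operatorname{Re}\chi=\frac{(1-\lambda/2)\tau^2}{\lambda^2+(1-\lambda)\tau^2}\ge0 .$$
The first relation gives the bound on $|\varphi|$. The second, together with $\operatorname{Re}(1-\zeta)=\tau^2/2$ and $J\ge2$, gives $\tau^2\le4\operatorname{Re}\varphi$.

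Also, $\operatorname{Re}\chi\ge1/2$ when $\lambda\le\tau$, and
$$2^{-J}+\sum_{1\le j\le J,\ 2^{-j}\le\tau}2^{-j}\ge\min(\tau,1)\ge\tau/2.$$
Hence $J\operatorname{Re}\varphi\ge2^{-J}/2+\tau/4$. ∎

The next lemma is a resolvent averaging estimate in the style of Kato [16].

**Lemma 2.** *Let $A$ be real with $A+A^\top\succeq0$, let $\operatorname{Re}\varphi>0$, and let $t$ be uniform on $[t_0,2t_0]$, where $t_0>0$. For every complex vector $v$,*
$$\mathbb E\|t\varphi(t\varphi+A)^{-1}v\|^2\le18\frac{|\varphi|}{\operatorname{Re}\varphi}\|v\|^2 .$$

*Proof.* Write $\varphi=\varphi_1+\mathrm i\varphi_2$. If $|\varphi_2|\le\varphi_1$, the claim follows from $\|(t\varphi+A)^{-1}\|\le1/(t\varphi_1)$.

Otherwise, put $A'=t_0\varphi_1+\mathrm it\varphi_2+A$ and $b=(t-t_0)\varphi_1\ge0$. Since $\|A'y\|\le\|(b+A')y\|$ for all $y$,
$$\|(t\varphi+A)^{-1}v\|=\|A'(b+A')^{-1}A'^{-1}v\|\le\|A'^{-1}v\|.$$
Plancherel's theorem and $\|e^{-sA}\|\le1$ give
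$$\int_{\mathbb R}\|A'^{-1}v\|^2dt=\frac{2\pi}{|\varphi_2|}\int_0^\infty e^{-2t_0\varphi_1s}\|e^{-sA}v\|^2ds\le\frac{\pi\|v\|^2}{t_0\varphi_1|\varphi_2|}.$$
Multiply by $4t_0|\varphi|^2$, and use $|\varphi|\le\sqrt2|\varphi_2|$ and $4\sqrt2\pi<18$. ∎

For the lower bounds, let $d\nu=\frac2\pi\sqrt{1-w^2}\,dw$ on $[-1,1]$. The Chebyshev polynomials $U_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$ are orthonormal in $L^2(\nu)$. For a vector polynomial $p$, write $\|p\|_\nu$ for its $L^2(\nu)$ norm, and put $\mathcal Dp=(p(w)-p(0))/w$.

**Lemma 3.** *Let $\mathcal V$ be a $\mathcal D$-invariant space of real vector polynomials, of dimension at most $M$. Let $\{e_i\}$ be an orthonormal basis of $\mathcal V$ in $L^2(\nu)$. For $0\le\omega\le1$,*
$$\sum_i\|e_i(0)\|^2\le M,\qquad\sum_i\int_{|w|\le\omega}\|e_i\|^2d\nu\le2M\omega.\tag{10}$$

*Proof.* Define $\sigma U_j=U_{j-1}$ componentwise, with $U_{-1}=0$. The recurrence $U_j+U_{j-2}=2wU_{j-1}$ gives $\mathcal D=2\sigma(I+\sigma^2)^{-1}$. On polynomials of bounded degree, $\sigma$ is nilpotent. Inverting the formal series $2s/(1+s^2)$ therefore expresses $\sigma$ as a polynomial in $\mathcal D$. Thus $\sigma$ maps $\mathcal V$ into itself, and all its positive powers have trace zero on $\mathcal V$.

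Write $e_i=\sum_je_{ij}U_j$. Since $\sin\theta\,e_i(\cos\theta)=\operatorname{Im}\sum_je_{ij}e^{\mathrm i(j+1)\theta}$,
$$\sin^2\theta\sum_i\|e_i(\cos\theta)\|^2\le\sum_i\Big\|\sum_je_{ij}e^{\mathrm ij\theta}\Big\|^2=\sum_{l\in\mathbb Z}e^{\mathrm il\theta}\operatorname{tr}\big(\sigma^{|l|}|_{\mathcal V}\big)=\dim\mathcal V.$$
Taking $\theta=\pi/2$ proves the first claim. Integration bounds the second sum by $(4M/\pi)\arcsin\omega\le2M\omega$. ∎

From now on, $M=(2m+1)T$. Call a real matrix polynomial *realizable* if it has $T$ rows, at most $T$ columns, and the form
$$E(w)=S+wK(I-wH)^{-1}G,\tag{11}$$
where $H$ is strictly lower triangular of order $2mT$. Its columns lie in
$$\mathcal V=\{v+wK(I-wH)^{-1}\xi:\ v\in\mathbb R^T,\ \xi\in\mathbb R^{2mT}\}.$$
This space has dimension at most $M$. It is $\mathcal D$-invariant, because $K(I-wH)^{-1}\xi=K\xi+wK(I-wH)^{-1}H\xi$. By transposition, the rows of $E$ lie in a space $\mathcal V'$ with the same two properties.

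The next lemma shows that different time scales compete for one budget.

**Lemma 4.** *Let $E$ be realizable, with columns $E_l$ whose values $E_l(0)$ are orthonormal. Let $I_j$ be disjoint sets of column indices with $|I_j|=2^j$. Define*
$$\omega_j=\frac{2^j}{8M},\qquad Y_j=\sum_{l\in I_j}\int_{|w|>\omega_j}\|E_l\|^2d\nu.$$
*Then $\sum_j4^j/Y_j\le8M$.*

*Proof.* Consider the quadratic form $\int_{|w|\le\omega_j}\|p\|^2d\nu$ on the $2^j$-dimensional space $\operatorname{span}\{E_l:l\in I_j\}\subset\mathcal V$. By (10), its trace with respect to $L^2(\nu)$ is at most $2^j/4$. At most $2^{j-1}$ of its eigenvalues exceed $1/2$. So there is a subspace of dimension at least $2^{j-1}$ on which
$$\|p\|_\nu^2\le2\int_{|w|>\omega_j}\|p\|^2d\nu.$$
Choose a basis $\{p_{ji}\}_i$ of this subspace whose coefficient vectors with respect to $(E_l)_{l\in I_j}$ are orthonormal. Bessel's inequality gives $\sum_i\|p_{ji}\|_\nu^2\le2Y_j$. By Cauchy–Schwarz,
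$$\sum_i\|p_{ji}\|_\nu^{-2}\ge4^j/(8Y_j).$$

The vectors $y_{ji}=p_{ji}(0)$ are orthonormal over all $j$ and $i$. Expanding $p_{ji}$ in an orthonormal basis $\{e_a\}$ of $\mathcal V$ gives
$$1=\langle y_{ji},p_{ji}(0)\rangle^2\le\|p_{ji}\|_\nu^2\sum_a\langle y_{ji},e_a(0)\rangle^2.$$
Hence $\sum_{j,i}\|p_{ji}\|_\nu^{-2}\le\sum_a\|e_a(0)\|^2\le M$. ∎

The last lemma is a matrix Bernstein inequality. It uses the classical link between divided differences and Hankel operators [17].

**Lemma 5.** *If $E$ is realizable and $\|wE(w)\|\le1$ on $[-1,1]$, then $\|E(0)\|_*\le4M$.*

*Proof.* Write $P(w)=wE(w)=\sum_jP_jU_j(w)$. The generating function $\sum_js^jU_j(w)=(1-2sw+s^2)^{-1}$ yields
$$\mathcal K(w,v):=\frac{P(w)-P(v)}{w-v}=2\sum_{a,b\ge0}P_{a+b+1}U_a(w)U_b(v).$$
The matrix $P_j$ is the Fourier coefficient of index $j+1$ of $2\mathrm i\sin\theta\,P(\cos\theta)$, a function of norm at most $2$. The block matrix $(P_{a+b+1})$ is a submatrix of multiplication by this function. Therefore the integral operator with kernel $\mathcal K$ has norm at most $4$ on $L^2(\nu)$.

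Since $\mathcal K(w,v)=\sum_{i\ge0}v^i(\mathcal D^iE)(w)$, its columns lie in $\mathcal V$ as functions of $w$. By symmetry, its rows lie in $\mathcal V'$ as functions of $v$. In orthonormal bases of these spaces,
$$\mathcal K(w,v)=\sum_{a,b}Z_{ab}\,e_a(w)e_b'(v)^\top,\qquad\|Z\|\le4.$$
Finally, $E(0)=\mathcal K(0,0)$. By (10),
$$\|E(0)\|_*\le\|[e_a(0)]_a\|_F\,\|Z\|\,\|[e_b'(0)]_b\|_F\le4M.\qquad∎$$

### A. Proof of Theorem 1

The proof uses a symmetric multiplier of Zames–Falb type [18]. We first extend the trajectory to all integer times.

Put $a_k=z_k^*$ for $0\le k\le T$, $a_k=a_{2T-k}$ for $T<k\le2T$, and $a_k=0$ otherwise. By Lemma 1, $|\varphi|^2\le5(\tau^2+4^{-J})$. Parseval's identity then gives
$$Y:=\|\Phi a\|\le\sqrt{10V_T}.\tag{12}$$

The operator $\mathcal A=\alpha F+\mathcal N_\Lambda$ is monotone, and $0\in\mathcal A(0)$. For $1\le k\le T$, put $e_k=\alpha(F_k(z_k)-F_k(\tilde z_k)-\varepsilon_k)$. Put $e_k=0$ for all other $k$.

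For $k>T$, continue the sequence by the implicit step $\bar z_k-z_k\in\mathcal A(z_k-a_k)$. Such a point exists, since $z\mapsto\mathcal P_{\Lambda+a_k}(\bar z_k-\alpha F(z-a_k))$ is a contraction of $\Lambda+a_k$. Together with (4c), this gives
$$r_k:=-(\Phi z)_k+e_k\in\mathcal A(z_k-a_k)\qquad\text{for all }k\in\mathbb Z.\tag{13}$$
In particular, $\alpha R_k\le\|r_k\|$ for $1\le k\le T$.

For $k>2T$, monotonicity gives $\langle\bar z_k-z_k,z_k\rangle\ge0$, so $\|z_k\|\le\sum_i\beta_i\|z_{k-i}\|$. Sum over a finite range of $k$ and use $\sum_i\beta_i<1$. This shows that $z\in\ell_1\subset\ell_2$.

Let $\Phi_s=(\Phi+\Phi^*)/2$, whose symbol is $\operatorname{Re}\varphi$, and put $X=\|\Phi_sz\|$. Since $z_k\in\Lambda_k$, (4b) implies $\|z_k-\tilde z_k\|\le\|z_k-2z_{k-1}+z_{k-2}\|$. Lemma 1 and $\alpha\kappa\le1/8$ give
$$\|e\|\le X/2+\epsilon,\qquad\|\Phi z\|\le8JX,\qquad\text{where }\epsilon=\alpha\Big(\sum_{k=1}^T\|\varepsilon_k\|^2\Big)^{1/2}.\tag{14}$$

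Put $v=z-a$. By (13), all pairs $(v_k,r_k)$ lie on the graph of the same monotone operator. Hence
$$\langle r,\Phi_sv\rangle=\Big(1-\sum_i\beta_i\Big)\sum_k\langle r_k,v_k\rangle+\frac12\sum_i\beta_i\sum_k\langle r_k-r_{k-i},v_k-v_{k-i}\rangle\ge0.$$
Parseval's identity gives $\langle\Phi z,\Phi_sz\rangle=X^2$, $|\langle\Phi z,\Phi_sa\rangle|\le XY$ and $\|\Phi_sa\|\le Y$. Substituting $r=-\Phi z+e$, we obtain
$$X^2\le XY+(X/2+\epsilon)(X+Y).$$
Thus $X^2\le(3Y+2\epsilon)X+2\epsilon Y$, and
$$X\le3Y+2\epsilon+\sqrt{2\epsilon Y}\le4Y+3\epsilon.\tag{15}$$
By (14) and $J\ge2$,
$$\|r\|\le(8J+\tfrac12)X+\epsilon\le33J(Y+\epsilon).$$
Combining this with (12) proves (6). ∎

### B. Proof of Theorem 2

Extend $a$ as in Appendix A, but now run (4) for all $k\ge1$ along this extended path. Apply (15) at an arbitrary horizon. Its right side is bounded independently of that horizon, because $a$ has finite support. Since $\operatorname{Re}\varphi$ is bounded away from zero, it follows that $z\in\ell_2$.

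Taking Fourier transforms in (4c) gives
$$(\varphi+\alpha A)\hat z=\alpha A\hat a+\alpha(1-\zeta)^2A\hat z.$$
Monotonicity gives $\|(\varphi+\alpha A)^{-1}\|\le1/\operatorname{Re}\varphi$. Lemma 1 gives $\alpha\kappa|1-\zeta|^2\le\frac12\operatorname{Re}\varphi$. With $t=1/\alpha$, we conclude that
$$\|\hat z\|\le2\|(\varphi+\alpha A)^{-1}\alpha A\hat a\|=2\|\hat a-t\varphi(t\varphi+A)^{-1}\hat a\|.$$

Neither $A$ nor $\hat a$ depends on $t$. Lemmas 1 and 2 therefore give $\mathbb E\|\hat z\|^2\le8(1+144J)\|\hat a\|^2$. Multiplying by $|\varphi|^2$, integrating over the circle and using (12), we obtain
$$\mathbb E\|\Phi z\|^2\le80(1+144J)V_T.$$

Finally, $\alpha A(z-a)$ has transform $-\varphi\hat z+\alpha(1-\zeta)^2A\hat z$, so its norm is at most $\frac32\|\Phi z\|$. The claim follows from $1/\alpha\le16\kappa$. ∎

### C. Proof of Theorem 3

By scaling, assume $\kappa=1$.

*Step 1: the path.* The vectors
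$$\psi_l(k)=\sqrt{\tfrac2{T+1}}\sin\tfrac{\pi lk}{T+1},\qquad l=1,\dots,T,$$
form an orthonormal basis of $\mathbb R^T$. They satisfy $\psi_l(0)=0$ and
$$\psi_l(k)^2\le\frac2{T+1},\qquad(\psi_l(k)-\psi_l(k-1))^2\le\frac{2\pi^2l^2}{(T+1)^3}.\tag{16}$$

In this proof, let $J=\lfloor\log_2(D/\delta)\rfloor$ and $j_1=\lfloor\log_2T\rfloor\ge J$. For $j_1-J\le j<j_1$, define
$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad\omega_j=\frac{2^j}{8M},\qquad\gamma_j^2=\frac{\delta^2(T+1)^3}{8\pi^2J\,8^j}.$$
Let $\mu_j$ be the probability measure proportional to $w^{-2}\mathbf 1_{|w|>\omega_j}d\nu$. The normalizing constant is at most $2/\omega_j$. Hence every vector polynomial $p$ satisfies
$$\int w^2\|p\|^2d\mu_j\ge\frac{\omega_j}2\int_{|w|>\omega_j}\|p\|^2d\nu.\tag{17}$$

For each $l\in I_j$, Gaussian quadrature with $2mT+2$ nodes gives a diagonal matrix $B_l$, with $\|B_l\|\le1$, and a unit vector $\xi_l$ such that
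$$\|p(B_l)\xi_l\|^2=\int p^2d\mu_j\qquad\text{whenever }\deg p\le2mT+1.\tag{18}$$
Let $B_0=\bigoplus_lB_l$, of order $d_0\le T(2mT+2)$. Let $B$ be the direct sum of $n=8Md_0$ copies of $B_0$. Place the $\xi_l$ in their respective blocks of the first copy, which we call $\mathcal H$. Define
$$a_k=\sum_j\gamma_j\sum_{l\in I_j}\psi_l(k)\xi_l.$$
By (16) and $T+1\le2^{j_1+1}$,
$$\|a_k-a_{k-1}\|^2\le\delta^2,\qquad\|a_k\|^2\le\frac{\delta^2(T+1)^2}{4\pi^2J}\sum_j4^{-j}\le4^J\delta^2\le D^2.$$

For a uniformly random orthogonal matrix $O$, take $W=O^\top BO$ and $x_k^*=O^\top a_k$ in (7). This problem satisfies Assumption 3, and its dimension is $2nd_0=O(m^3T^5)$.

*Step 2: reduction to a realizable matrix.* We use the rotation idea of Nemirovsky [19] and sample the rotation gradually, as in [20]. Condition on the internal randomness of the algorithm. We may assume that it uses its whole budget.

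Each evaluation submits two vectors. For the $i$th submitted vector $q_i$, the algorithm receives, up to sign, $O^\top g_i$, where
$$g_i=B(Oq_i-b_i),\qquad b_i\in\{0,a_1,\dots,a_T\},\qquad i\le2mT.$$
Regard the outputs $x_1,\dots,x_T$ as further submitted vectors that receive no answer. There are then $M$ submitted vectors.

Draw independent standard Gaussian vectors $\eta_1,\dots,\eta_M$. At each stage, $O$ has been specified on a subspace $\mathcal U$. Conditionally on the past, it is uniform among the orthogonal matrices that agree with this specification. We extend the specification in two ways.

- If $q_i$ has a nonzero component orthogonal to $\mathcal U$, the image of that normalized component is uniform on the unit sphere of $(O\mathcal U)^\perp$. Generate it by projecting $\eta_i$ onto this space and normalizing.
- If $g_i$ has a nonzero component orthogonal to $O\mathcal U$, generate the preimage of that component in the same way, using separate randomness.

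Enlarge $\mathcal U$ after each operation, and complete $O$ uniformly at the end. This produces the correct joint law of $O$ and the run.

Let $\mathcal Z$ be the smallest $B$-invariant subspace containing all the $\eta_i$. By construction, $Oq_i\in\operatorname{span}\{g_h:h<i\}+\mathcal Z$. Thus, modulo $\mathcal Z$,
$$g_i\equiv B\Big(\sum_{h<i}H_{ih}g_h-b_i\Big),\qquad Ox_k\equiv\sum_iK_{ki}g_i,$$
for some coefficients that may depend on the entire run. Write $b_i=\sum_j\gamma_j\sum_{l\in I_j}G_{il}\xi_l$ and $S_{kl}=\psi_l(k)$. Solving the triangular recursion gives
$$B(a_k-Ox_k)\equiv h_k:=\sum_j\gamma_j\sum_{l\in I_j}B\,E_{kl}(B)\xi_l\in\mathcal H,\tag{19}$$
where $E$ has the form (11) and degree at most $2mT$.

*Step 3: the residual.* Lemma 4 holds for every value of the coefficients, so it applies to every run. With Cauchy–Schwarz, it gives $\sum_j4^{-j}Y_j\ge J^2/(8M)$. By (17) and (18),
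$$\sum_k\|h_k\|^2\ge\sum_j\frac{\gamma_j^2\omega_j}2Y_j\ge\frac{\delta^2(T+1)^3J}{1024\pi^2M^2}.\tag{20}$$

It remains to control $\mathcal Z$. Every eigenspace of $B$ has dimension at least $n$, and the part of $\mathcal Z$ in it is a uniformly random $M$-dimensional subspace. The space $\mathcal H$ has an orthonormal basis of $d_0$ eigenvectors. Hence
$$\mathbb E\|\mathcal P_{\mathcal Z}\mathcal P_{\mathcal H}\|_F^2\le Md_0/n=1/8.$$
By Markov's inequality, $\|\mathcal P_{\mathcal Z}\mathcal P_{\mathcal H}\|^2\le1/4$ with probability at least $1/2$. On this event, (19) gives
$$R_k^2\ge\operatorname{dist}(h_k,\mathcal Z)^2\ge\tfrac34\|h_k\|^2\qquad\text{for all }k.$$
Together with (20), this yields
$$\mathbb E\mathcal R_T^2\ge\frac{3\delta^2J}{8192\pi^2(2m+1)^2}.$$
This expectation includes $O$. Therefore some fixed $O$ satisfies the same bound, with expectation over the algorithm alone. ∎

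### D. Proof of Theorem 4

Assume $\kappa=1$. Let $\mathcal R$ be the supremum of $\mathcal R_T$ over problems (7) with diagonal $W$ that satisfy Assumption 3. We may assume that $\mathcal R$ is finite.

The method acts separately on each coordinate. Consider a coordinate with diagonal entry $w$ and path $a\in\mathbb R^T$, where $a_0=0$. Up to signs, its answers satisfy $g=w(Hg-Ga)$, and its outputs are $x=Kg$. The matrices $H,G,K$ are fixed, and $H$ is strictly lower triangular. Thus $a-x=E(w)a$, where $E$ is realizable and $E(0)=I$.

Consider all finite sums of the vectors
$$\Big(\|wE(w)a\|^2,\ \big((a_k-a_{k-1})^2\big)_{k=1}^T,\ (a_k^2)_{k=1}^T\Big),\qquad|w|\le1,\quad a\in\mathbb R^T.$$
They form a convex cone, and each sum describes a diagonal problem. If the entries of the second group are at most $\delta^2$ and those of the third are at most $D^2$, then the first entry is at most $T\mathcal R^2$.

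The origin satisfies these constraints strictly, so they admit Lagrange multipliers $\lambda_k,\mu_k\ge0$. Evaluating the Lagrangian inequality at the origin and along rays of the cone gives
$$\delta^2\sum_k\lambda_k+D^2\sum_k\mu_k\le T\mathcal R^2,\tag{21}$$
$$\|wE(w)a\|^2\le a^\top Qa:=\sum_k\big(\lambda_k(a_k-a_{k-1})^2+\mu_ka_k^2\big)\qquad(|w|\le1,\ a\in\mathbb R^T).$$

The symmetric matrix $Q$ is positive definite, because $wE(w)$ is invertible for small $w\ne0$. Apply Lemma 5 to $E(w)Q^{-1/2}$, and then use Jensen's inequality:
$$4M\ge\operatorname{tr}Q^{-1/2}\ge\sum_{l=1}^T(\psi_l^\top Q\psi_l)^{-1/2}.$$

Let $l_0=\lceil(T+1)\delta/D\rceil$. For $l\ge l_0$, (16) and (21) give
$$\psi_l^\top Q\psi_l\le2\mathcal R^2\Big(\frac{\pi l}{(T+1)\delta}\Big)^2.$$
Since $T\ge D/\delta\ge4$, we have $l_0\le2(T+1)\delta/D$, and so
$$\sum_{l=l_0}^T\frac1l\ge\ln\frac D{2\delta}\ge\frac12\ln\frac D\delta.$$
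Combining the last three displays yields
$$\mathcal R\ge\frac{\delta\ln(D/\delta)}{8\sqrt2\,\pi(2m+1)}.$$
Some problem attains at least half of this bound, which proves the theorem. ∎
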